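# Determinism helps if one knows left from right

Claude

*Autonomous unpublished manuscript*

### Minimax rates, up to logarithms, for the density of a conjugated $r$-adic system observed through a kernel window

**Abstract**

Consider a stationary orbit of a map that is $C^3$-conjugated to the $r$-adic transformation, with $r$ known. Lardjane showed that counting the visits to a small window estimates the invariant density at a point with quadratic risk $O(n^{-4/5})$. We prove that no estimator based on the times of these visits has a better minimax rate. If one also knows on which side of the window the other points fall, the local minimax rate becomes $n^{-4/(3+2D)}$, up to logarithmic factors. Here $D<1$ is the Hausdorff dimension of the set of orbits that stay forever on one side of the point of estimation.

KEYWORDS: Nonparametric density estimation, Minimax lower bounds, $r$-adic transformations, Clipped time series, Hausdorff dimension.

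---

This note determines how far the i.i.d. rate obtained by Lardjane [7] can be improved by an estimator which makes only the comparisons that the uniform kernel estimator makes.

Fix a known integer $r\ge2$. Let $Sy=ry \bmod 1$ on $[0,1)$, and let $\lambda$ be Lebesgue measure. Given an increasing diffeomorphism $\phi$ from a compact interval $\Omega$ onto $[0,1]$, draw $X_0$ with distribution function $\phi$ and put $X_i=\phi^{-1}S\phi(X_{i-1})$. This process is stationary, with marginal density $\phi'$. The points $Y_i=\phi(X_i)=S^iY_0$ are obtained by shifting the base $r$ digits of $Y_0$, which are independent and uniform.

We wish to estimate $\phi'(x)$ at a point $x$ interior to $\Omega$. For a bandwidth $h=h_n$, let $B=[x-h/2,x+h/2)$ and
$$\xi_i=\chi_B(X_i),\qquad Z_i=\begin{cases}-1&\text{if } X_i \text{ is to the left of } B,\\ 0&\text{if } X_i\in B,\\ 1&\text{if } X_i\text{ is to the right of } B,\end{cases}\qquad 0\le i<n .$$
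The uniform kernel estimator is $(nh)^{-1}\sum\xi_i$. To compute it, one compares each $X_i$ with the two edges of $B$, and $Z_i$ is the outcome of these comparisons. For i.i.d. data, the numbers of occurrences of the three symbols form a sufficient statistic for $(Z_i)$, so their order is irrelevant.

Lardjane [7] proved that the quadratic risk of the kernel estimator is $O(h^4+1/(nh))$, which gives the i.i.d. rate $n^{-4/5}$. Kernel estimators for wider classes of maps are studied by Bosq and Guégan [2], Prieur [9], and Hang, Steinwart, Feng and Suykens [5], whose rates are at best the i.i.d. ones. For coarsely observed orbits, McGoff and Nobel [8] prove consistency results, and Bollt, Stanford, Lai and Życzkowski [1] show that the entropy of a thresholded chaotic signal depends irregularly on the threshold. We know of no earlier minimax rate for the data $(\xi_i)$ or $(Z_i)$.

The rate involves the functions
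$$d(s)=\dim_H\{y: S^iy\le s\ \text{ for all } i\ge0\},\qquad D(t)=d\big(\max(t,1-t)\big),\qquad 0<s,t<1 .$$
They take values in $[0,1)$. Urbański [12] showed that $d$ is a devil's staircase, continuous and locally constant almost everywhere; see also Carminati and Tiozzo [3]. The properties of $d$ that we use are proved in Lemma 1.

Fix an increasing $C^3$ diffeomorphism $\phi_0:\Omega\to[0,1]$ and $0<\rho<\frac12\min\phi_0'$. Let $\Phi$ be the set of increasing $C^3$ diffeomorphisms $\phi:\Omega\to[0,1]$ with $\|\phi-\phi_0\|_{C^3}\le\rho$, and let
$$\Phi(h)=\{\phi\in\Phi:\ |\phi(x)-\phi_0(x)|\le h\}.$$
Throughout, we assume that
$$n^{-1}\le h\le n^{-\gamma}$$
for some fixed $\gamma>0$, and that $n\ge n_0$. The positive constants $c$, $C$, $n_0$ depend only on $r,x,\phi_0,\rho,\gamma$.

**Theorem 1** *(i) There is an estimator $\hat\theta_n$, computed from $Z_0,\dots,Z_{n-1}$, $h$ and $r$, such that for every $\phi\in\Phi$,*
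$$\mathbb E_\phi\big(\hat\theta_n-\phi'(x)\big)^2\le Ch^4+(\log n)^C\,(nh)^{-2/(1+D(\phi(x)))}.$$
*(ii) Every estimator $\hat\theta_n$ based on $Z_0,\dots,Z_{n-1}$ satisfies*
$$\sup_{\phi\in\Phi(h)}\mathbb E_\phi\big(\hat\theta_n-\phi'(x)\big)^2\ge ch^4+(\log n)^{-C}\,(nh)^{-2/(1+D(\phi_0(x)))}.$$

**Theorem 2** *Every estimator $\hat\theta_n$ based on $\xi_0,\dots,\xi_{n-1}$ satisfies*
$$\sup_{\phi\in\Phi}\mathbb E_\phi\big(\hat\theta_n-\phi'(x)\big)^2\ge c\Big(h^4+\frac1{nh}\Big).$$

The bound of [7] is uniform over $\Phi$, so Theorem 2 shows that the kernel estimator makes rate-optimal use of the visit times.

By Lemma 1, the two bounds of Theorem 1 agree on $\Phi(h)$ up to a power of $\log n$. With $D=D(\phi_0(x))$, they are balanced at $h=n^{-1/(3+2D)}$, where the risk is $n^{-4/(3+2D)}$ up to logarithms. This always improves on $n^{-4/5}$ by a power of $n$. Using the largest value of $D(\phi(x))$ over $\Phi$ gives such an improvement uniformly on $\Phi$. Here are some values.

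| $r$ | $\phi_0(x)$ | $D$ | $4/(3+2D)$ |
|---|---|---|---|
| 2 | $1/2$ | $0$ | $4/3$ |
| 2 | in $[1/4,1/3]\cup[2/3,3/4]$ | $\log_2\frac{1+\sqrt5}2$ | $0.911\ldots$ |
| 3 | in $[1/3,2/3]$ | $\log_32$ | $0.938\ldots$ |

The upper bound rests on three lemmas. Let $\alpha_k$ be the collection of *cells* $[ir^{-k},(i+1)r^{-k})$, $0\le i<r^k$, which we identify with words of $k$ digits. Put
$$G_k(s)=\{y:\ S^iy<s \text{ for } 0\le i<k\}.$$
Let $N_k(s)$ be the number of cells of $\alpha_k$ that meet $G_k(s)$. Let $F_k(s)$ be the number that are contained in it; we call these cells *full*. The first lemma adapts Rényi's count of intervals for $\beta$-expansions [10].

**Lemma 1** *Let $0<s<1$, $k\ge1$ and $\beta=r^{d(s)}$. Then $1\le\beta<r$ and*
$$(\beta^k-1)/k\le F_k(s)\le\beta^k\le N_k(s)\le(k+1)\beta^k .$$
*If $s\le s'\le s+r^{-k}$ and $s'<1$, then $0\le d(s')-d(s)\le 2k^{-1}\log_r(k+1)$.*

**Proof.** We have $N_{k+l}\le N_kN_l$, $F_{k+l}\ge F_kF_l$ and $F_k\le N_k$. For the moment, define $\beta=\beta(s)=\lim N_k^{1/k}$. Then $F_k\le\beta^k\le N_k$. Also $1\le\beta<r$, because $1\le N_k<r^k$ for large $k$.

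A cell of $\alpha_k$ meets $G_k(s)$ exactly when its left endpoint $y$ belongs to $G_k(s)$. If such a $y$ is nonzero and its last nonzero digit has rank $j$, then $[y-r^{-j},y)$ is a full cell of $\alpha_j$. Hence
$$N_k\le 1+F_1+\dots+F_k\le(k+1)\beta^k .$$
If $\beta>1$, some $F_j$ is therefore positive. A suffix of a full word is full, so $F_1\ge1$ and $(F_j)$ is nondecreasing. This gives $F_k\ge(\beta^k-1)/k$, which is trivial when $\beta=1$.

The interval $[s,s')$ contains at most one point of $r^{-k}\mathbb Z$. A left endpoint $y\in G_k(s')\setminus G_k(s)$ is sent to that point at the first time $j<k$ at which $S^jy\ge s$. Thus $y$ is determined by $j$ and by its cell in $\alpha_j$, which meets $G_j(s)$. Consequently
$$\beta(s')^k\le N_k(s')\le\sum_{j=0}^kN_j(s)\le(k+1)^2\beta(s)^k .$$
In particular, the nondecreasing function $\beta(\cdot)$ is continuous.

Finally, for every $s'>s$ and every $k$, the set defining $d(s)$ is covered by $N_k(s')$ cells of $\alpha_k$. When $\beta>1$, it contains the self-similar set of concatenations of full words of length $k$, whose dimension is $k^{-1}\log_rF_k$. Hence $d(s)=\log_r\beta(s)$. ■

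For a threshold $a\in(0,1)$, put $I_0=[0,a)$ and $I_1=[a,1)$. For a binary word $w=w_0\dots w_{k-1}$ of length $|w|=k$, put
$$A_a(w)=\{y:\ S^iy\in I_{w_i}\text{ for }0\le i<k\}.$$

**Lemma 2** *If $|w|=k$, then $\lambda(A_a(w))\le(k+1)^2\,r^{-(1-D(a))k}$.*

**Proof.** Let $H_A(y)=\lambda(A\cap[0,y))$, and write $A\preceq A'$ if $H_A\le H_{A'}$ on $[0,1]$. Since
$$H_{S^{-1}A}(y)=r^{-1}\big(\lfloor ry\rfloor H_A(1)+H_A(ry-\lfloor ry\rfloor)\big),\qquad H_{A\cap I_0}(y)=H_A(\min(y,a)),$$
this order is preserved by $A\mapsto S^{-1}A$ and by $A\mapsto I_0\cap S^{-1}A$. The second operation sends $G_j=G_j(a)$ to $G_{j+1}$.

Moreover $S^{-1}G_j\preceq G_j$. This is clear for $j=0$. For $j\ge1$ and $y\le a$, we have $H_{S^{-1}G_j}(y)=H_{G_{j+1}}(y)\le H_{G_j}(y)$. For $j\ge1$ and $y\ge a$, we have $H_{S^{-1}G_j}(y)\le\lambda(G_j)=H_{G_j}(y)$.

Suppose that $w$ has $j$ zeros. The set $A^0=\bigcap_{w_i=0}S^{-i}I_0$ is obtained from $[0,1)$ by the two operations above, the second being used $j$ times. By induction $A^0\preceq G_j$, and Lemma 1 gives
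$$\lambda(A^0)\le(j+1)r^{-(1-d(a))j}.$$
The reflection $y\mapsto1-y$ commutes with $S$ almost everywhere. It gives the same bound for $A^1=\bigcap_{w_i=1}S^{-i}I_1$, with $k-j$ and $1-a$ in place of $j$ and $a$.

As functions of the digits, $\chi_{A^0}$ is nonincreasing and $\chi_{A^1}$ is nondecreasing. Harris's inequality [6] states that two such functions of independent variables have nonpositive covariance. So $\lambda(A^0\cap A^1)\le\lambda(A^0)\lambda(A^1)$, and the result follows because $d(a),d(1-a)\le D(a)$. ■

We shall twice use the following observation. It holds because, for $i<j$, each of the sets $S^{-i}\{0\}$ and $S^{-i}\{a\}$ has at most one point in an interval of length $r^{-j}$.

(★) *If $0\le k\le j$, an interval of length at most $r^{-j}$ splits into at most $2k+1$ intervals, each contained in a set $S^{-(j-k)}A_a(w)$ with $|w|=k$.*

For a right-continuous step function $f$ on $[0,1)$, let $V(f)$ be the sum of the absolute values of its jumps in $(0,1)$, and let
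$$\mathcal Lf(y)=\sum_{i=0}^{r-1}f\big((y+i)/r\big).$$
The operator $\mathcal L$ preserves integer values. For bounded $g$ and any interval $J=[a,b)$,
$$\int f\cdot(g\circ S^L)=r^{-L}\int g\,\mathcal L^Lf,\qquad V(\mathcal Lf)\le V(f),\qquad|\mathcal L^L\chi_J-r^L\lambda(J)|\le1. \tag{1}$$
The last inequality is the cell count behind the mixing inequality for intervals in [7].

The next lemma is the main tool. Summing its hypothesis over all words of length $k$ would only give $|\int f|\le\eta2^kr^{-k}$. Integrality removes the factor $2^k$.

**Lemma 3** *Let $k\ge1$ and $0<\eta<\min(a,1-a,1/(2k+1))$. Let $f$ be an integer-valued right-continuous step function with $V(f)\le4$. If*
$$\Big|\int_{A_a(w)}f\Big|\le\eta\,r^{-|w|}\quad\text{whenever }0\le|w|\le k,$$
*then $|\int f|\le164\,k\,r^{-k}$.*

**Proof.** Put $f_w=\mathcal L^{|w|}(f\chi_{A_a(w)})$. These functions are integer-valued and satisfy $f_{w\sigma}=\mathcal L(f_w\chi_{I_\sigma})$. The hypothesis reads $|\int f_w|\le\eta$. Call $w$ *mixed* if $f_w$ takes both positive and negative values. If $w\sigma$ is mixed, then $f_w$ takes both signs on $I_\sigma$, so $w$ is mixed too.

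Let $|w|<k$. Since $|\int_{I_1}f_w|\le\eta<\lambda(I_1)$, the function $f_w$ can be neither positive throughout $I_1$ nor negative throughout $I_1$. Its jumps in $[a,1)$ therefore have total size at least $|f_w(a-)|$, and at least $|f_w(a-)|+1$ if $w1$ is mixed. Multiplication by $\chi_{I_0}$ replaces these jumps by a single jump of size $|f_w(a-)|$. Thus
$$V(f_{w0})\le V(f_w),\qquad\text{and}\qquad V(f_{w0})\le V(f_w)-1\ \text{ if } w1\text{ is mixed}.$$
The same holds with $0$ and $1$ exchanged.

A mixed word has $V(f_w)\ge2$. Hence at most two of its proper prefixes have both of their one-letter extensions mixed. It follows that there are at most four mixed words of each length up to $k$.

Now let $w$ be a word of length $i\le k$ that is not mixed, say with $f_w\ge0$. Suppose that $f_w\ge1$ on an interval of length $r^{-(k-i)}$. By (★), some word $v$ of length $k-i$ would satisfy
$$\int f_{wv}=r^{k-i}\int_{A_a(v)}f_w\ge\frac1{2k+1}>\eta,$$
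a contradiction. In particular $f_w$ vanishes somewhere, so $f_w\le4$. It has at most five intervals of constancy, and those on which it is nonzero are shorter than $r^{-(k-i)}$. Therefore
$$\Big|\int_{A_a(w)}f\Big|=r^{-i}\int f_w\le20\,r^{-k}.$$

There are at most $8k$ words of length at most $k$ that are not mixed but whose proper prefixes are all mixed. Their sets $A_a(w)$, together with those of the mixed words of length $k$, partition $[0,1)$. So $|\int f|\le(160k+4)r^{-k}$. ■

From now on, $\ell=\log n$, and $u\lesssim v$ means $u\le\ell^Cv$. Since $h\le n^{-\gamma}$, Lemma 1 shows that
$$|s-s'|=O(h)\quad\Longrightarrow\quad |d(s)-d(s')|+|D(s)-D(s')|=O(\ell^{-1}\log\ell). \tag{2}$$
Such a change in the exponent of a number between $1$ and $n^2$ costs only a power of $\ell$.

For $0\le a\le b\le1$, let $P_{a,b}$ be the law of the sequence that equals $-1$, $0$ or $1$ according as $Y_i$ lies in $[0,a)$, $[a,b)$ or $[b,1)$. The law of $(Z_i)$ corresponds to the thresholds $\phi(x-h/2)$ and $\phi(x+h/2)$.

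**Proof of Theorem 1 (i).** Let $m=\lceil6\log_rn\rceil$ and $\varepsilon=\ell^2/\sqrt n$. A *pattern* is an event
$$E=\{Z_i\in\Sigma_i\text{ for }0\le i<m\},\qquad \Sigma_i\subset\{-1,0,1\}.$$
Let $\hat P(E)$ be its frequency among the $n-m+1$ blocks of $m$ consecutive observations. Call a pair $a'\le b'$ in $r^{-m}\mathbb Z\cap[0,1]$ *admissible* if
$$\big|\hat P(E)^{1/2}-P_{a',b'}(E)^{1/2}\big|\le\varepsilon/2\quad\text{for every pattern }E.$$
Take the first admissible pair in lexicographic order and set
$$\hat\theta_n=(b'-a')/h .$$
If there is none, set $\hat\theta_n=0$.

Let $a,b$ be the true thresholds rounded down to $r^{-m}\mathbb Z$. They stay away from $0$ and $1$, and
$$|(b-a)/h-\phi'(x)|\le Ch^2+2n^{-5}. \tag{3}$$
The rounding changes the data with probability at most $2n^{-5}$.

Under $P_{a,b}$ each symbol depends on $m$ digits, so the indicators of a pattern at times congruent modulo $2m$ are independent. For the frequency $\hat\pi$ in $N$ independent trials of probability $\pi$, Chernoff's bound gives $\mathbb P(|\sqrt{\hat\pi}-\sqrt\pi|>u)\le2e^{-Nu^2}$. Apply this with $u=\varepsilon/2$ and $N\ge n/(4m)$ to each of the $2m$ residue classes and each of the at most $8^m$ patterns. Since $\hat P(E)$ is a weighted average of the class frequencies, $(a,b)$ is admissible with probability at least $1-3n^{-5}$. The exceptional event contributes $O(n^{-3})$ to the risk, which is negligible.

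Assume then that $(a,b)$ is admissible. Write $P=P_{a,b}$, $P'=P_{a',b'}$ and $D=D(a)$. For every pattern,
$$|P(E)-P'(E)|\le2\varepsilon\sqrt{P(E)}+\varepsilon^2. \tag{4}$$
Put $\delta=|a-a'|$. Given a word $w$, write $A=A_a(w)$ and $A'=A_{a'}(w)$, so that $\lambda(A\triangle A')\le|w|\delta$. Let $E_{L,w}$ be the pattern stating that, for $0\le i<|w|$, we have $Z_{L+i}=-1$ exactly when $w_i=0$.

We first locate the left edge of the window, by showing that
$$\delta\lesssim n^{-1/(1+D)}. \tag{5}$$
We may assume $\delta\ge1/n$. The pattern $\{Z_0=-1\}$ gives $\delta\le3\varepsilon$. Let $j$ be the largest integer with $r^{-j}\ge\delta$, and put $L=\lceil3\log_r\ell\rceil$ and $k=j-L$. Then
$$1\le k\le j\le\log_rn,\qquad r^L\ge2k(2k+1),\qquad r^{-k}\lesssim\delta .$$
Let $I$ be the interval between $a$ and $a'$. By (★), applied to the threshold $a'$, some word $w$ of length $k$ has $\lambda(I\cap S^{-L}A')\ge\delta/(2k+1)$. With $E=E_{L,w}$ and $E_0=E\cap\{Z_0=-1\}$,
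$$\begin{aligned}&\big(P'(E_0)-aP'(E)\big)-\big(P(E_0)-aP(E)\big)\\&\qquad=\pm\lambda(I\cap S^{-L}A')+r^{-L}\int(\mathcal L^L\chi_{[0,a)}-r^La)(\chi_{A'}-\chi_A).\end{aligned}$$
By (1), the last term is at most $r^{-L}k\delta\le\delta/(4k+2)$ in absolute value. Hence (4) and Lemma 2 yield
$$\frac{\delta}{4k+2}\le4\varepsilon\sqrt{\lambda(A)}+2\varepsilon^2\lesssim n^{-1/2}\delta^{(1-D)/2}+n^{-1},$$
and (5) follows.

We now turn to the mass of the window. Let $J=[a,b)$ and $J'=[a',b')$, with lengths $p$ and $p'$. We show that
$$|p-p'|\lesssim h\,(nh)^{-1/(1+D)}. \tag{6}$$
The pattern $\{Z_0=0\}$ gives $|p-p'|\lesssim h(nh)^{-1/2}\le h$. Let $L$ now be the largest integer with $r^{-L}\ge h$. By (1), $\mathcal L^L\chi_J\le C$ and $\mathcal L^L\chi_{J'}\lesssim1$. The function
$$f=\mathcal L^L(\chi_J-\chi_{J'})$$
is integer-valued, with $V(f)\le4$ and $\int f=r^L(p-p')$.

Let $w$ be any word of length $j\le\log_rn$, and let $E=E_{L,w}\cap\{Z_0=0\}$. This is a pattern because $L+j<m$. We have $P(E)=r^{-L}\int_A\mathcal L^L\chi_J\le Ch\lambda(A)$ and
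$$\int_Af=r^L\big(P(E)-P'(E)\big)+\int(\chi_{A'}-\chi_A)\,\mathcal L^L\chi_{J'} .$$
By (4), (5) and Lemma 2,
$$r^j\Big|\int_Af\Big|\lesssim\frac{r^{(1+D)j/2}}{\sqrt{nh}}+\frac{r^j}{nh}+\frac{r^j}{n^{1/(1+D)}} .$$
If $\zeta=r^j(nh)^{-1/(1+D)}$ is at most $1$, the right-hand side is at most $3\sqrt\zeta$.

Let $k$ be the largest integer with $r^k\le\ell^{-C_1}(nh)^{1/(1+D)}$, where $C_1$ is a large constant. If $k\ge1$, the hypothesis of Lemma 3 holds with $\eta=\ell^{-2}$. Thus $r^L|p-p'|\le164kr^{-k}$, which gives (6). If $k<1$, then $nh\lesssim1$, and (6) follows from $|p-p'|\lesssim h$.

Combining (3) with (6), and using (2) to replace $D(a)$ by $D(\phi(x))$, completes the proof. ■

Both lower bounds come from the next lemma. It hides a displacement of the left edge among many blocks of digits that the observer cannot tell apart. The word *symbol* refers either to $Z_i$ throughout or to $\xi_i$ throughout, viewed as a function of $Y_i$.

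**Lemma 4** *Let $1\le L<K$, $U=[s,s+r^{-L})\in\alpha_L$, and $b\in r^{-L}\mathbb Z$ with $s+r^{-L}\le b<1$. Consider thresholds $(a,b)$ with $a\in\overline U$, so that the symbol of a point outside $U$ does not depend on $a$. Let $W\subset U$ be a union of $M\ge2$ cells of $\alpha_K$. Assume that, for $1\le j<K$, the set $S^jW$ is disjoint from $U$ and the symbol is constant on it.*

*Then there are $a$ and $a'=a+r^{-K}$ in $\overline U$ such that the Kullback divergence of the law of the first $n$ symbols under $(a',b)$ from their law under $(a,b)$ is at most $5nr^{-K}/M$.*

**Proof.** Let $[a,a')$ be the cell of $W$ that has exactly $\lfloor M/2\rfloor$ cells of $W$ to its left. Under both pairs of thresholds, the data are functions of the first $n+K-1$ digits of $Y_0$. Call $i\in\{0,\dots,n-1\}$ a *start* if $Y_i\in W$, and call the digits of ranks $i+1,\dots,i+K$ its *block*. By hypothesis, blocks do not overlap.

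Replace the block at a start $i$ by any other word of $W$. We claim that this changes neither the set of starts nor, under either pair of thresholds, any symbol other than the one at time $i$.

For times at least $i+K$ there is nothing to prove, and for times strictly between $i$ and $i+K$ the claim follows from the hypothesis. Consider a time $i-j$ with $j\ge1$. All words of $W$ share their first $L$ digits. So the old and new values of $Y_{i-j}$ lie in a common cell $R\in\alpha_{j+L}$, with $S^jR=U$. If $j+L\ge K$, they lie in one cell of $\alpha_K$, and nothing changes. Otherwise $R$ is disjoint from $W$, because $S^jW\cap U=\emptyset$. In particular, the interval $R$ lies on one side of $[a,a')$. It also lies on one side of $b$. This proves the claim.

Reveal to the observer the starts and all the digits outside their blocks. The law of this information does not depend on the thresholds. Conditionally on it, by the claim, the blocks are independent and uniform on the $M$ words, and the symbols at all times other than starts are fixed. These fixed symbols are the same for $a$ and $a'$, since $[a,a')\subset W$.

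At each start, one observes whether $Y_i$ is to the left of the window or inside it. The first case has probability $\pi=\lfloor M/2\rfloor/M\in[1/3,1/2]$ for $a$, and $\pi+1/M$ for $a'$. Each start therefore contributes at most $M^{-2}/(\pi(1-\pi))\le5M^{-2}$ to the divergence. The expected number of starts is $nMr^{-K}$, and discarding the revealed information cannot increase the divergence. ■

It remains to realize such thresholds within $\Phi$. Let $a_0=\phi_0(x-h/2)$, $b_0=\phi_0(x+h/2)$ and $p_0=b_0-a_0$. Fix a smooth function $\psi$ equal to $1$ near $x$ and to $0$ near the ends of $\Omega$. There is $0<\kappa\le\min(1,\rho)$ such that
$$\phi(z)=\phi_0(z)+\psi(z)\big(c_0+c_1(z-x)\big)$$
belongs to $\Phi$ whenever $|c_0|,|c_1|\le\kappa$. These functions realize every pair of thresholds with
$$|a-a_0|\le\kappa/2,\qquad|b-a-p_0|\le\kappa h, \tag{7}$$
and they satisfy $\phi'(x)=\phi_0'(x)+(b-a-p_0)/h$. If $|a-a_0|$ and $|b-b_0|$ are at most $\kappa h/2$, the resulting $\phi$ lies in $\Phi(h)$. Note also that $p_0\ge2\kappa h$.

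We use Le Cam's two-point bound (Tsybakov [11], Chapter 2). If two laws are at total variation distance at most $1/2$, and the corresponding values of $\phi'(x)$ differ by $\Delta$, then every estimator has risk at least $\Delta^2/16$ under one of them. By Pinsker's inequality, a Kullback divergence of at most $1/2$ suffices.

This gives the term $ch^4$ in both theorems. Take a smooth $g$ supported in $(-1/2,1/2)$, with $g(0)=0$ and $g'(0)=1$. For small $c$, the function $\phi_0+ch^3g((\cdot-x)/h)$ belongs to $\Phi(h)$ and has the same thresholds as $\phi_0$, while $\Delta=ch^2$. Since a maximum of two terms is at least half their sum, only the second term of each lower bound remains to be proved.

**Proof of Theorem 1 (ii).** Let $t=\phi_0(x)$ and $D=D(t)$. Replacing $X_i$ by $-X_i$ and $Y_i$ by $1-Y_i$ if necessary, we may assume $t\ge1/2$, so that $D=d(t)$.

If $D=0$, compare $(a_0,b_0)$ with $(a_0+\kappa/(2n),b_0)$. For a common $Y_0$, the data differ with probability at most $1/2$. Since $\Delta=\kappa/(2nh)$, the bound follows.

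Suppose that $D>0$. Let $L$ be the least integer with $r^{-(L-1)}\le\kappa h/4$, and let $b$ be a multiple of $r^{-L}$ nearest to $b_0$. Take two cells of $\alpha_L$ inside the cell of $\alpha_{L-1}$ that contains $a_0$. Their words $u,u'$ differ only in the last digit. They cannot have respective periods $j,j'$ both smaller than $L/2$, for then
$$u_L=u_{L-j}=u_{L-j-j'}=u_{L-j'}=u'_L .$$
So one of these cells, $U=[s,s+r^{-L})$, satisfies $S^jU\cap U=\emptyset$ for $1\le j<L/2$. It lies to the left of $b$, and every pair $(a,b)$ with $a\in\overline U$ is realized in $\Phi(h)$.

Let $k$ be the least integer with $r^{(1+D)k}\ge nh\,\ell^{C_2}$, where $C_2$ is a large constant. Put $K=L+k$ and $\beta=r^{d(s)}$. For large $n$ we have $k\le2\log_rn$, so (2) gives $r^{Dk}\lesssim\beta^k$, with a power of $\ell$ that does not depend on $C_2$. Taking $C_2$ large ensures $\beta^k\ge\ell^3$. Also $\beta^{L/2}\ge\ell^3$, since $L\ge c\ell$.

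Start from the $F_k(s)$ cells of $\alpha_K$ whose word is that of $U$ followed by a full word of length $k$. For $L\le j<K$, their images under $S^j$ lie in $[0,s)$. We control the times $j<L$ by discarding cells in two stages.

First, discard the cells that meet $S^{-j}U$ for some $L/2\le j<L$. For a given $j$, this condition prescribes the first $\min(j,k)$ digits of the full word, and the remaining digits again form a full word. By Lemma 1, at most $L\beta^k\ell^{-3}$ cells are lost.

Second, each $S^j$ with $1\le j<L$ is increasing on $U$. The points of $U$ sent to $s$ or $b$ by one of these maps therefore cut $U$ into at most $2L$ intervals. Discard the cells, at most $2L$ in number, that contain such a point in their interior.

By Lemma 1, the number of cells left is at least
$$(\beta^k-1)/k-L\beta^k\ell^{-3}-2L\ge\beta^k/(2k).$$
One of the intervals thus contains $M\ge\beta^k/(4kL)\ge2$ of them. Let $W$ be their union. For $1\le j<K$, the set $S^jW$ is contained in one of $[0,s)$, $[s+r^{-L},b)$ and $[b,1)$.

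Lemma 4 applies to the symbols $Z_i$, and bounds the divergence by
$$5nr^{-K}/M\lesssim nh\,r^{-(1+D)k}\le\ell^{-C_2}.$$
The implicit power of $\ell$ does not depend on $C_2$, so the divergence is at most $1/2$ when $C_2$ is large. Finally, $\Delta=r^{-K}/h\ge cr^{-k}\ge\ell^{-C}(nh)^{-1/(1+D)}$. ■

**Proof of Theorem 2.** When only $\xi_i$ is observed, a block need only avoid returning to the window, and a fixed proportion of all blocks can be used.

Fix a word $\tau_0$, of length $q$, which contains two different digits and whose cell lies within $\kappa/4$ of $\phi_0(x)$. Let $e$ be its first digit and $e'$ another digit. Let $L_1$ be the largest integer with $r^{-L_1}\ge2p_0$, and extend $\tau_0$ to a word $\tau$ of length $L_1$ by appending copies of $e$. The word $\tau$ does not contain $q$ consecutive copies of $e'$. It has no period $j\le L_1-q$, since its last digit different from $e$ would then be repeated.

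Let $L$ be the least integer with $r^{-L}\le\kappa h/4$, so that $0<L-L_1=O(1)$. Let $s$ be the left endpoint of the cell $\tau$, let $U=[s,s+r^{-L})$, and let $b$ be a multiple of $r^{-L}$ nearest to $s+p_0$. Then $b<1$, and $U\subset[s,b)$ is contained in the cell $\tau$. Moreover (7) holds for every $a\in\overline U$.

Let $k$ be the least integer with $r^{2k}\ge C_3nh$, where the constant $C_3$ is large enough that $k\ge q+2$. Put $K=L+k$. Consider the $r^{k-q}$ words formed by the word of $U$, then $k-q$ free digits, then $q$ copies of $e'$. Let $W$ consist of those in which $\tau$ occurs only at the beginning.

Any other occurrence of $\tau$ inside such a word is shifted by more than $L_1-q$ places, so it prescribes at least $L_1-O(1)$ free digits. The proportion of words rejected is thus $O(Kr^{-L_1})=O(h\ell)$, and $M\ge r^{k-q}/2\ge2$.

Furthermore, whatever digits follow a word of $W$, no occurrence of $\tau$ can begin inside that word and end beyond it. Such an occurrence would either begin with $e'$ or contain the final $q$ copies of $e'$. Hence $S^jW\cap[s,b)=\emptyset$ for $1\le j<K$.

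Lemma 4 applies to the symbols $\xi_i$. The divergence is at most $10r^q\,nh\,r^{-2k}$, which is at most $1/2$ when $C_3$ is large. Since $\Delta=r^{-K}/h\ge c(nh)^{-1/2}$, the theorem follows. ■

The role of Lemma 3 deserves a comment. Estimating each edge separately as in (5) and subtracting would give a stochastic term $h^{-2}n^{-2/(1+D)}$, which exceeds the optimal one by the factor $h^{-2D/(1+D)}$. Lemma 3 recovers the mass of the window without requiring either edge to be located with the same accuracy.

Bandwidths outside the range we have considered do not improve the rates. The lower bound $ch^4$ holds for larger windows as well. For $h<1/n$, moving $a_0$ by $\kappa h/2$ shows that the maximal risk does not tend to zero.

We have not determined the exact logarithmic factor in Theorem 1, and the estimator relies on $r$ being known and on the comparisons being free of noise. If the exact positions $X_i$ are available, the map itself can be interpolated, as Fernando and Zou [4] do for the bootstrap. That is a richer experiment, to which our lower bounds do not apply.
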